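# Clustering submodules exactly: ETH-tight bounds from the divisors of the tube length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernfeld, Aeron and Kilmer model two-way data as a union of free submodules under the t-product. They prove that, for independent submodules, sparse self-representation never links points from different clusters. We ask whether this guarantee can be improved to efficient recovery of the clusters, by any method.

For noise-free rational data and a fixed number $k\ge2$ of submodules of dimension $d$, the worst-case cost is governed by $\tau(D)$, the number of divisors of the tube length $D$. We give algorithms whose running times, up to polynomial factors, are $(d+1)^{O(\tau(D))}$ for independent submodules and $2^{O(d\tau(D))}$ for disjoint ones. Under the randomized Exponential Time Hypothesis (ETH), the first exponent is optimal up to a constant factor unless $(k,d)=(2,1)$, and the second is optimal for $k\ge3$. The first lower bound holds even if the submodules are orthogonal, the clustering is unique, and one only has to beat random guessing by a constant. Under the same hypothesis, deciding whether such a clustering exists is neither in P nor NP-hard, for every fixed $(k,d)\ne(2,1)$.

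## 1 Introduction

Self-representation methods cluster data in two stages. They first write each point in terms of the others, and then partition the graph of nonzero coefficients. The usual guarantee, as for Sparse Subspace Clustering [6], concerns the first stage: no edge joins two different clusters. A cluster may still fall into several pieces [14]. For subspaces with data in general position, Wang, Wang and Singh [17] show that the pieces can be merged by comparing their spans.

Kernfeld, Aeron and Kilmer [10] carried the first stage over to images. Their method, Sparse Submodule Clustering (SSmC), replaces scalars by tubes of length $D$ and subspaces by free submodules. They proved the absence of false edges for independent submodules, and for disjoint submodules of small tubal coherence. Aeron and Kernfeld [1] gave conditions of the same kind for other abelian group actions. Neither paper analyzes the second stage, and we know of no computational lower bound for submodule clustering.

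We show that the analogy with subspaces breaks down at that stage. Tubes have zero divisors, so a point may be visible at some frequencies and invisible at others. Assembling the pieces then becomes a constraint satisfaction problem. For rational data, frequencies of the same order impose the same constraint. The size of the problem is therefore set by the number of divisors of $D$.

The closest negative result is Proposition 3.1 of [17], in which adversarial noise makes a subspace clustering unidentifiable. Our main examples have no noise and exactly one clustering, so the obstacle is computational.

Several of our tools are classical.

- The splitting of a rational group algebra into cyclotomic fields is described in [15]. Plaisted [16] used factors of $z^D-1$ to encode satisfiability in problems on sparse polynomials.
- Graph colouring is a known source of hardness for clustering with missing entries [5], and reductions to colouring that preserve the number of solutions appear in [2].
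- Packing constraints into the digits of a number is standard for knapsack problems; see [4].
- The use of codes to make a witness hard to approximate is due to Kumar and Sivakumar [12]; see also [7].

**Our contributions.** Section 4.1 gives exact algorithms for both models of [10], independent and disjoint (Theorem 1). Section 4.2 gives lower bounds under ETH that match them for a fixed number of clusters (Theorems 2 and 3). In particular, under ETH no polynomial-time algorithm beats random guessing by a constant on all data drawn from three orthogonal one-dimensional submodules, even when the clustering is unique. For subspaces that case is trivial. Together, the bounds make the decision problem NP-intermediate under ETH for fixed $(k,d)\neq(2,1)$ (Corollary 1). It becomes NP-hard if the data are rounded or the tubes are two-dimensional (Theorem 4). All our lower bounds are worst-case statements.

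## 2 Background and Preliminaries

### 2.1 Sparse Submodule Clustering

The noise-free form of SSmC writes each data point as a t-linear combination of the others, minimizing the sum of the Euclidean norms of the coefficient tubes. Theorem 2 of [10] states that, for independent submodules, a minimizer uses only points of the correct submodule. Theorems 3 and 4 of [10] give sufficient conditions for the same conclusion when the submodules are only disjoint.

### 2.2 The t-product

Let $\mathbb K_D$ be the ring of real tubes indexed by $\mathbb Z_D$, with circular convolution $*$ as its product [11]. An $H\times D$ image is an element $X$ of the module $\mathbb K_D^H$. With $\omega=e^{2\pi\mathrm i/D}$, its *Fourier faces* are
$$\hat X(j)=\sum_{i\in\mathbb Z_D}X(:,i)\,\omega^{ij}\in\mathbb C^H,\qquad j\in\mathbb Z_D .$$
Multiplication by a tube multiplies each face by a scalar.

A submodule $\mathbb S$ is thus the same thing as a family of subspaces $\hat{\mathbb S}(j)$ with $\hat{\mathbb S}(-j)=\overline{\hat{\mathbb S}(j)}$. These are real subspaces when $2j=0$ and complex subspaces otherwise. We have $X\in\mathbb S$ exactly when $\hat X(j)\in\hat{\mathbb S}(j)$ for every $j$. The submodule is *free of dimension $d$* when every face has dimension $d$.

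Submodules are *independent* if their sum is direct, and *disjoint* if any two meet only in $0$. Both properties can be checked face by face. We call submodules *orthogonal* if they are pairwise orthogonal in every face. Orthogonal submodules are independent, and their tubal coherence in the sense of [10] is zero.

A *band* is a nonempty set $F\subseteq\mathbb Z_D$ with $F=-F$. We write $e_F$ for the real tube whose Fourier transform is the indicator of $F$. For $m\mid D$, let $F_m$ be the set of elements of order $m$. These $\tau(D)$ *divisor bands* partition $\mathbb Z_D$. The entries of $De_{F_m}$ are Ramanujan sums, so they are integers of absolute value at most $|F_m|$ [8].

### 2.3 The Exponential Time Hypothesis

Throughout, ETH means the randomized form: for some $\xi>0$, no randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{\xi n})$. The *size* of a formula is its number of variables plus its number of clauses.

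**Fact 1** ([3, 9]). *Under ETH there is $\gamma>0$ such that no randomized algorithm running in time $O(2^{\gamma s})$ decides satisfiability of 3-CNF formulas of size $s$. Nor does any such algorithm find the satisfying assignment of every formula that has exactly one.*

This combines two results. By [3], if Unique 3-SAT can be solved in randomized time $O(2^{\epsilon n})$ for every $\epsilon>0$, then so can 3-SAT. By [9], a 3-CNF formula can be written in time $2^{\epsilon n}n^{O(1)}$ as a disjunction of at most $2^{\epsilon n}$ 3-CNF formulas on the same variables, each of size $O_\epsilon(n)$. If the original formula has exactly one satisfying assignment, then so does one of these.

## 3 The Problem: Union of Submodules

The number of clusters $k\ge2$ is fixed throughout. An *input* consists of a dimension $d\ge1$ and nonzero points $Y_1,\dots,Y_N\in\mathbb K_D^H$ with rational entries. All entries are listed, and $L$ denotes the length of the input in bits.

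**Definition 1.** A labelling $\ell:[N]\to\mathbb Z_k$ is a *clustering* if there are free submodules $\mathbb S_0,\dots,\mathbb S_{k-1}$ of dimension $d$ with $Y_n\in\mathbb S_{\ell(n)}$ for all $n$. It is *independent*, or *disjoint*, if the submodules can be so chosen.

Our main lower bound uses only inputs of the following favourable kind.

**Definition 2.** An input is *ideal* if:

1. $H=kd$ and all entries are integers in $[-D,D]$;
2. it has exactly one clustering, up to renaming the labels;
3. the clusters generate orthogonal free submodules of dimension $d$;
4. every point is a t-linear combination of the other points of its cluster.

The *accuracy* of a labelling on an ideal input is the fraction of points that it labels correctly, under the best renaming of the labels.

On an ideal input the noise-free SSmC program is feasible, and by [10, Theorem 2] it produces no false edge. Every labelling has accuracy at least $1/k$.

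**Submodules versus subspaces.** Take $d=1$, so that each cluster consists of filtered copies of one template. If $D=1$, two points can share a cluster exactly when they are parallel, and this is an equivalence relation. If $D>1$, they can share a cluster exactly when they are parallel in every face where both are nonzero. This relation is not transitive, and clustering amounts to colouring its complement.

## 4 Exact Submodule Clustering

### 4.1 The Algorithms

Two lemmas reduce the problem to $\tau(D)$ rank functions. All proofs are in the Appendix.

**Lemma 1.** *For $I\subseteq[N]$ and $m\mid D$, the rank of $\{\hat Y_n(j):n\in I\}$ is the same for all $j\in F_m$. This rank, denoted $\rho_m(I)$, can be computed in time $L^{O(1)}$.*

**Lemma 2.** *Given a labelling, let $V_c(j)$ be the span of the $j$th faces of the points labelled $c$.*

- *The labelling is an independent clustering if and only if $H\ge kd$ and, for every $j$, the spaces $V_c(j)$ are independent and have dimension at most $d$.*
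- *It is a disjoint clustering if and only if $H\ge2d$ and, for every $j$, these spaces are pairwise disjoint and have dimension at most $d$.*

Both conditions can be expressed through the ranks $\rho_m$, so a labelling can be tested in polynomial time.

**Algorithm 1 (independent submodules).**

1. Reject if $H<kd$. For each $m\mid D$, choose $B_m\subseteq[N]$ with $|B_m|=\rho_m(B_m)=\rho_m([N])$.
2. For each $m$, join $n\notin B_m$ to $n'\in B_m$ if replacing $n'$ by $n$ in $B_m$ preserves $\rho_m$. Call the connected components of the resulting graph on $[N]$ *blocks*.
3. By dynamic programming, label the blocks so that, for every label and every $m$, their ranks $\rho_m$ sum to at most $d$. Reject if this is impossible.

For the second algorithm, say that $J\subseteq[N]$ *absorbs* $n$ if $\rho_m(J\cup\{n\})=\rho_m(J)$ for all $m$.

**Algorithm 2 (disjoint submodules).**

1. Start with $J_0=\dots=J_{k-1}=\emptyset$.
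2. While some $n$ is absorbed by no $J_c$, branch over the $k$ ways of adding $n$ to one of these sets. Abandon a branch if some $\rho_m(J_c)$ exceeds $d$.
3. At each leaf, label every point by a set that absorbs it, and test the labelling by Lemma 2.

### 4.2 Performance Guarantees and Lower Bounds

**Theorem 1.** *Algorithm 1 finds an independent clustering, or reports that none exists, in time $(d+1)^{(k-1)\tau(D)}L^{O(1)}$. Algorithm 2 does the same for disjoint clusterings in time $k^{kd\tau(D)}L^{O(1)}$. If $(k,d)=(2,1)$, both problems can be solved in polynomial time.*

For $D=1$, the independent problem is therefore polynomial even when $d$ is part of the input. Our main result says that the exponent $\tau(D)$ cannot be avoided, even for a much weaker task.

**Theorem 2.** *Assume ETH and fix $k\ge2$. There is $\delta>0$ such that, for every $\varepsilon>0$, no randomized algorithm attains accuracy $1/k+\varepsilon$ with probability at least $2/3$ on every ideal input within either of the following bounds:*

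*(a) time $(d+1)^{\delta\tau(D)}L^{O(1)}$, where $d$ is any fixed dimension with $(k,d)\ne(2,1)$, and $D$ varies;*

*(b) time $O(L^{\delta\tau(D)})$, where $D$ is any fixed length with $\tau(D)\ge1/\delta$, and $d$ varies.*

*Within the same bounds, no algorithm distinguishes inputs with an independent clustering from inputs with no clustering at all.*

For two submodules, disjointness and independence coincide. From three on, the weaker assumption costs exponentially more in $d$.

**Theorem 3.** *Assume ETH and fix $k\ge3$. There is $\delta>0$ such that the existence of a disjoint clustering cannot be decided in time $2^{\delta d\tau(D)}L^{O(1)}$. This holds for each fixed $d$ as $D$ varies, and for each fixed $D$ as $d$ varies.*

The maximal order of $\tau(D)$ lies above every power of $\log D$ and below every positive power of $D$. This gives the problem an unusual status.

**Corollary 1.** *Fix $(k,d)\ne(2,1)$. Deciding whether an independent clustering exists is in NP and takes time at most $2^{L^{O(1/\log\log L)}}$. It takes polynomial time on a set of lengths $D$ that has density one and contains all prime powers. Under ETH it is neither in P nor NP-hard. The same holds for disjoint clusterings.*

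The hard inputs of Theorem 2 are exact, have one-dimensional tubes, and have many vanishing faces. The last theorem examines each of these features. The distance between two data sets is measured by $\max_{n,j}\|\hat Y_n(j)-\hat Y'_n(j)\|$, and the comparison data $Y'$ may be real.

**Theorem 4.** *In (a) and (b), fix $(k,d)\ne(2,1)$.*

*(a) Even when $D$ is a power of two, it is NP-hard to distinguish inputs within $2^{-D}$ of data clustered by orthogonal submodules from inputs that are not within $1/(2d+2)$ of any data with a clustering.*

*(b) For the higher-order t-product [13] with tubes indexed by $\mathbb Z_p\times\mathbb Z_p$, where the prime $p$ is part of the input, deciding whether integer data have an independent clustering is NP-hard.*

*(c) Under ETH, and with a smaller $\delta$, the bound of Theorem 2(b) applies to deciding whether an independent clustering exists even if no Fourier face of any point vanishes.*

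## 5 Conclusions and Future Work

Under ETH, the guarantee of [10] for independent submodules cannot be improved to polynomial-time recovery of the clusters, and zero tubal coherence does not help. Some assumption on the position of the points within each submodule is needed.

One such assumption appears in [10, Theorem 4]: each cluster contains $d$ points that generate its submodule. For disjoint submodules one can then try all $N^{kd}$ choices of generators, which takes polynomial time for fixed $k$ and $d$. Theorem 2 shows that, under ETH, it is not enough for the whole cluster to generate the submodule.

Our results say nothing about random data, and the constants in our exponents depend on $k$. The exact complexity when $k$ grows together with $d$ and $\tau(D)$ remains open.

## 6 Appendix

### 6.1 Proof of Theorem 1

*Algorithm 1.* We claim that the spaces $V_c(j)$ of a labelling are independent in every face if and only if the labelling is constant on blocks.

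For $j\in F_m$ and $n\notin B_m$, expand
$$\hat Y_n(j)=\sum_{n'\in B_m}\alpha_{n'}\hat Y_{n'}(j).$$
Step 2, for this $m$, joins $n$ to $n'$ exactly when $\alpha_{n'}\ne0$. If the spaces are independent, the part of this sum belonging to any label other than $\ell(n)$ vanishes. Its coefficients then vanish too, so every edge joins equal labels.

Conversely, the span of a block $I$ in face $j$ is the span of $I\cap B_m$. Distinct blocks therefore have independent spans, and $\rho_m$ is additive over blocks. This proves the claim, and correctness follows from Lemma 2.

The dynamic program processes the blocks in order and records the total ranks given to the first $k-1$ labels. There are at most $(d+1)^{(k-1)\tau(D)}$ states. The totals of the last label are determined by these and are checked at the end.

*Algorithm 2.* Each branching increases $\sum_{c,m}\rho_m(J_c)$, which is at most $kd\tau(D)$ on a surviving branch. This gives the running time.

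Suppose that $\ell$ is a disjoint clustering with submodules $\mathbb S_c$. The branch that always adds $n$ to $J_{\ell(n)}$ is never abandoned. At its leaf, a point absorbed by $J_c$ lies in $\mathbb S_c$. Since the point is nonzero and the submodules are disjoint, its label under $\ell$ is $c$. So this leaf produces $\ell$.

*The case $(k,d)=(2,1)$.* The two problems coincide. In Step 3 of Algorithm 1, reject if some block has $\rho_m>1$ for some $m$. Otherwise join two blocks when both have $\rho_m=1$ for some $m$, and 2-colour this graph. ∎

### 6.2 Proof of Theorem 2

We pass through a colouring problem.

**Definition 3.** A *$(k,d)$-system* consists of a set of *items*, among them $k$ *anchors* $r_0,\dots,r_{k-1}$, and a list of *constraints*. A constraint is a multiset of $kd$ items in which no item occurs more than $d$ times. The first constraint consists of $d$ copies of each anchor, and every item occurs in some constraint. A *solution* is a colouring of the items by $\mathbb Z_k$ in which $r_c$ has colour $c$ and every colour occurs exactly $d$ times in every constraint.

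The first constraint forces the anchors to have distinct colours. Requiring $r_c$ to have colour $c$ therefore only fixes the names of the colours.

Let $d_0=2$ if $k=2$, and $d_0=1$ otherwise. Then $(k,d)\ne(2,1)$ means $d\ge d_0$. The next three lemmas are proved in Section 6.5. Their constructions take polynomial time.

**Lemma 3.** *Consider a circuit of AND and NOT gates, with $s$ inputs and gates in total. Suppose it has an acceptance output and $q$ further $k$-tuples of outputs, each of which always contains exactly one 1. There is a $(k,d_0)$-system with $O_k(s+q)$ constraints whose solutions correspond bijectively to the accepted inputs. For each tuple, the system has an item whose colour is the position of the 1.*

**Lemma 4.** *Let $d\ge d_0$, $t\ge2$ and $R=kd_0+1$. A $(k,d_0)$-system with at most $\frac t4\log_R(d+1)$ constraints can be converted into a $(k,d)$-system with exactly $t$ constraints, the same items and the same solutions.*

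Now take a $(k,d)$-system with $t$ constraints, and a partition of $\mathbb Z_D$ into $t$ bands, one for each constraint. Put $H=kd$, and number the occurrences of items in each constraint by $h=1,\dots,H$. The *associated data* consist of two kinds of points.

- For occurrence $h$ in the constraint with band $F$, the *basic point* $U_{h,F}$ has the tube $e_F$ in row $h$ and zeros elsewhere.
- For each item $v$, the point $W_v$ is the sum of the basic points of all occurrences of $v$.

A solution labels each point by the colour of its item.

**Lemma 5.** *(i) The labelling given by a solution is a clustering of the associated data, and it has properties 3 and 4 of Definition 2.*

*(ii) Let $\ell$ be a labelling and let $\mathbb S_0,\dots,\mathbb S_{k-1}$ be free submodules of dimension $d$. Suppose that each face $\hat Y_n(j)$ lies within distance $\eta<1/(d+1)$ of $\hat{\mathbb S}_{\ell(n)}(j)$. Then $\ell$ is given by a solution, up to renaming.*

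*Both statements remain true if some of the points $W_v$ are repeated.*

In this proof we use the divisor bands and multiply all points by $D$. The entries are then integers of absolute value at most $\sum_m|F_m|=D$. By Lemma 5, a system with exactly one solution gives an ideal input.

**Step 1: the inputs.** Let $\Phi$ be a 3-CNF formula of size $s$ with exactly one satisfying assignment. Let $\gamma$ be as in Fact 1, and fix an integer $g$ with
$$8\,k!/\varepsilon^2\le2^{\gamma g/2}.$$
We may assume that $\Phi$ has at least $g$ variables. Cover them by at most $s/g+1$ groups of exactly $g$ variables. We build one input for each group.

Let $x\in\{0,1\}^g$ denote the values of the variables in the group. For $\sigma\in\mathbb Z_k^g$, put
$$h_\sigma(x)=\sum_i\sigma_ix_i \bmod k.$$
Take a circuit that accepts the satisfying assignments of $\Phi$ and also outputs the indicator tuple of every $h_\sigma(x)$. Its size is $O(s)+O_{k,g}(1)$. Lemma 3 gives a system with exactly one solution, and with items $v_\sigma$ of colour $h_\sigma(x)$.

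There is a constant $A$, depending only on $k$, such that for all large $s$ Lemma 4 applies with $t=\tau(D)$ whenever
$$d\ge d_0,\qquad\tau(D)\ge2,\qquad\tau(D)\log_2(d+1)\ge As.\tag{1}$$
The associated data have $N_0\le2kd\tau(D)$ points. Add $\lceil2N_0/\varepsilon\rceil$ further copies of each $W_{v_\sigma}$. The result is an ideal input in which the original points form at most an $\varepsilon/2$ fraction. Its length is
$$L=O_{k,\varepsilon}\big(d^2\tau(D)\,D\log D\big).$$

**Step 2: decoding one group.** Suppose a labelling has accuracy at least $1/k+\varepsilon$. After the right renaming, it is correct on at least a $1/k+\varepsilon/2$ fraction of the added copies. Let $\psi(\sigma,c)$ be the fraction of the added copies of $W_{v_\sigma}$ that then have label $c$.

For $y\in\{0,1\}^g$, define
$$\phi_y(\sigma,c)=\mathbf 1[h_\sigma(y)=c]-\tfrac1k,$$
and use the inner product $\langle\phi,\psi\rangle=\mathbb E_\sigma\sum_c\phi(\sigma,c)\psi(\sigma,c)$. The true values $x$ satisfy $\langle\phi_x,\psi\rangle\ge\varepsilon/2$. Moreover,
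$$\langle\phi_y,\phi_{y'}\rangle=\Pr_\sigma[h_\sigma(y)=h_\sigma(y')]-\tfrac1k .$$
If $y\ne y'$, some coordinate of $y-y'$ is $\pm1$, so $h_\sigma(y)-h_\sigma(y')$ is uniform on $\mathbb Z_k$. The $\phi_y$ are thus orthogonal, with norms at most 1. Since $\|\psi\|\le1$, Bessel's inequality shows that at most $4/\varepsilon^2$ vectors $y$ satisfy $\langle\phi_y,\psi\rangle\ge\varepsilon/2$.

Trying all renamings, we obtain from any labelling a list of at most $4\,k!/\varepsilon^2$ vectors. The list contains $x$ whenever the labelling has the required accuracy.

Run the supposed algorithm $s$ times, and keep the vectors that appear in at least half of the lists. At most $8\,k!/\varepsilon^2$ vectors remain. By Hoeffding's inequality, $x$ is among them with probability $1-e^{-\Omega(s)}$.

**Step 3: solving $\Phi$.** Do this for every group and test all combinations of the remaining vectors. By the choice of $g$, there are $O(2^{\gamma s/2})$ combinations. We make $O(s^2)$ calls to the algorithm. Fact 1 is therefore contradicted if each call, including the construction of its input, costs $O(2^{\gamma s/2})$.

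For (a), let $D$ be the product of the first $\nu$ primes, so that $\tau(D)=2^\nu$. Take the least $\nu$ for which (1) holds. For large $s$ we have $\tau(D)\log_2(d+1)<2As$. Also $\nu=O(\log s)$, so $D=2^{O(\nu\log\nu)}=2^{o(s)}$. A call costs at most $2^{2A\delta s+o(s)}$.

For (b), assume $\delta\le1/2$ and take $d=2^{\lceil As/\tau(D)\rceil}$. Then (1) holds and $L=O(2^{2As/\tau(D)})$, so the algorithm takes time $O(2^{2A\delta s})$. The construction takes time $(sL)^{O(1)}$, which is $2^{O(A\delta s)}$ because $1/\tau(D)\le\delta$.

In both cases, a small $\delta$ depending only on $k$ and $\gamma$ gives the contradiction.

**The decision version.** Start from an arbitrary formula, omit the outputs $h_\sigma$ and the copies, and choose $d$ and $D$ in the same way. By Lemma 5, the data have an independent clustering if $\Phi$ is satisfiable, and no clustering otherwise. ∎

### 6.3 Proof of Theorem 3

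For fixed $d<12$, the claim follows from the decision version of Theorem 2(a), after dividing $\delta$ by 12. So let $d\ge12$, and let $\Phi$ have size $s\le d\tau(D)/24$. Repeat literals if necessary, so that each clause has three.

**Construction.** The items are the literals and $k$ anchors $r_c$. Form a tuple $(x,\bar x,r_2)$ for each variable, and a tuple $(l_1,l_2,l_3,r_1,r_2)$ for each clause. Distribute these $s$ tuples among the divisor bands, with at most $\lfloor d/12\rfloor$ in each band.

Put $H=kd$, and let $\mathbf b_h$ denote the standard basis vectors. Within each band $F$, allot pairwise disjoint sets of rows as follows.

- A tuple of length $q$ receives $q-1$ rows $h_1,\dots,h_{q-1}$. Its entries, in order, own the points
$$\mathbf b_{h_1}e_F,\ \dots,\ \mathbf b_{h_{q-1}}e_F,\ (\mathbf b_{h_1}+\dots+\mathbf b_{h_{q-1}})e_F .$$
These satisfy a linear relation with all coefficients $\pm1$. Every proper subset is linearly independent in each face of $F$.
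- Each of $r_0,r_1,r_2$ receives $\lfloor d/2\rfloor+1$ rows, and every other anchor receives $d$ rows. An anchor owns the point $\mathbf b_he_F$ for each of its rows $h$.

This uses at most $d/3+3(d/2+1)+(k-3)d\le kd$ rows in each band. The data consist of all owned points, together with *links*. For each pair $X,X'$ of points owned by the same item, the links are the nonzero points $X+\lambda X'$, $\lambda=1,\dots,k+1$.

**A disjoint clustering gives a satisfying assignment.** Two of the $k+1$ links of $X,X'$ have the same label $c$. Hence $X,X'\in\mathbb S_c$, and by disjointness both have label $c$. So each item has a well-defined colour.

Any two anchors together span more than $d$ dimensions in a face, so the anchors have distinct colours. Rename the colours so that $r_c$ has colour $c$. For $c\ge3$, the points of $r_c$ generate $\mathbb S_c$. The literals therefore have colours in $\{0,1,2\}$.

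No tuple has exactly two colours. Otherwise its linear relation would split as $Z+Z'=0$, with $Z\ne0$ and with $Z,Z'$ in different submodules, contrary to disjointness.

It follows that $x$ and $\bar x$ never both have colour 0, and that every clause contains a literal of colour 0. Making the literals of colour 0 true satisfies $\Phi$.

**A satisfying assignment gives a disjoint clustering.** Give true literals colour 0, false literals colour 1, and $r_c$ colour $c$. Label each owned point and each link by the colour of its item. Every tuple now has three colours.

In any face, the span of a colour is the direct sum of its parts in the allotted sets of rows. Within a tuple, any two colours occupy a proper subset of the points, so their parts meet only in 0. The spans are thus pairwise disjoint. Their dimensions are at most $d/2+1+d/3\le d$ for $c\le2$, and exactly $d$ for $c\ge3$. Lemma 2 applies.

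**Parameters.** For fixed $d$, let $D$ be the least product of initial primes with $d\tau(D)\ge24s$. For fixed $D$, let $d=\lceil24s/\tau(D)\rceil$. In both cases, for large $s$, we have $d\ge12$, $d\tau(D)\le48s$ and $L=2^{o(s)}$. Any $\delta<\gamma/48$ then contradicts Fact 1. ∎

### 6.4 Proofs of Corollary 1 and Theorem 4

**Proof of Corollary 1.** By Lemmas 1 and 2, a labelling is a certificate, so the problem is in NP. We use two classical estimates [8]:
$$\max_{D\le L}\tau(D)=L^{O(1/\log\log L)},\qquad \tau(D)=(\ln D)^{\ln2+o(1)}\ \text{ on a set of density one.}$$
The first estimate and Theorem 1 give the general running time. Theorem 1 gives polynomial time whenever $\tau(D)\le1+\log_2D$. This holds for all prime powers and, by the second estimate, on a set of density one.

Under ETH, Theorem 2(a) excludes a polynomial-time algorithm. A polynomial-time reduction from 3-SAT would solve 3-SAT in time $2^{s^{o(1)}}$, which also contradicts ETH. ∎

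**Proof of Theorem 4(a).** Use the $D/2+1$ bands $\{j,-j\}$. By Lemmas 3 and 4, a formula of size $s$ can be encoded with $D=\Theta(s)$ a power of two, chosen so that $2^{-D}<1/(2d+2)$. The associated data are real, and their entries are explicit sums of cosines. In polynomial time, round them to rational data at distance at most $2^{-D}$.

If the formula is satisfiable, Lemma 5(i) gives the first alternative. Conversely, suppose the rounded data are within $1/(2d+2)$ of data with a clustering. Lemma 5(ii) then applies to the unrounded data with $\eta=1/(2d+2)+2^{-D}$, so the formula is satisfiable. ∎

**Proof of Theorem 4(b).** The faces are now indexed by $\mathbb Z_p^2$. As bands, take $\{0\}$ and the $p+1$ lines through the origin, each with the origin removed. A character sums to $p$ or $0$ over a line, so each $p^2e_F$ has integer entries. The proof of Lemma 5 uses only the description of submodules by their faces, and it applies unchanged. By Lemmas 3 and 4, a prime $p=\Theta(s)$ suffices, so the reduction takes polynomial time. ∎

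**Proof of Theorem 4(c).** Start from the system used in the decision version of Theorem 2(b). Call it a $(k,d')$-system, and let $n\le kd'\tau(D)$ be its number of items. Put $d=(n+1)d'+n$ and $H=kd$.

If an item occurs $a\ge0$ times in the constraint with band $F$, give it $(n+1)a+1$ rows of its own in that band, with the corresponding basic points. Each band uses $(n+1)kd'+n\le H$ rows. Let $G_v$ be the sum of one basic point of $v$ from each band. The data are the points $G_v$ and $G_v+U$, where $U$ runs over the basic points of $v$. No face of any of these points vanishes.

Since there are at least two bands, $G_v$ and $G_v+U$ share a nonzero face. An independent clustering must therefore give them the same label, and so it colours the items.

For any colouring of the items, the face spans are independent coordinate subspaces. Suppose that a colour is given to $n'\le n$ items, which occur $\lambda$ times in total in some constraint. Its span in that band has dimension $(n+1)\lambda+n'$, and this is at most $d$ exactly when $\lambda\le d'$. The $k$ values of $\lambda$ sum to $kd'$. By Lemma 2, an independent clustering exists if and only if the system has a solution.

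For fixed $D$, the input length is now $O(d'^{\,4})$ in place of $O(d'^{\,2})$. The argument for Theorem 2(b) goes through with a smaller $\delta$. ∎

### 6.5 Lemmas Used in the Proofs

**Proof of Lemma 1.** For $j,j'\in F_m$, both $\omega^j$ and $\omega^{j'}$ are primitive $m$th roots of unity. Some automorphism of the $m$th cyclotomic field sends the first to the second. Since the data are rational, it sends each $\hat Y_n(j)$ to $\hat Y_n(j')$, and it preserves the vanishing of minors. The ranks therefore agree.

Now consider the rational matrix whose columns are the $D$ cyclic shifts of the points $Y_n*e_{F_m}$, $n\in I$. The Fourier transform makes it block diagonal. The block at $j\in F_m$ is $[\hat Y_n(j)]_{n\in I}$, and the other blocks are zero. Its rank is thus $|F_m|\rho_m(I)$, which Gaussian elimination over $\mathbb Q$ computes in polynomial time. ∎

**Proof of Lemma 2.** The conditions are necessary because $V_c(j)\subseteq\hat{\mathbb S}_c(j)$.

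For sufficiency, enlarge the spaces in each face one vector at a time, until all have dimension $d$. In the independent case, choose the new vector outside the sum of the current spaces, which has dimension less than $kd\le H$. In the disjoint case, enlarge $V_c$ by a vector outside every $V_c+V_{c'}$. These are finitely many subspaces of dimension less than $2d\le H$, so such a vector exists, and it preserves disjointness.

Make real choices when $2j=0$, and conjugate choices at $j$ and $-j$. The resulting families are the faces of the required free submodules. ∎

**Proof of Lemma 3.** A *flip* on two colours $\{a,b\}$ is a pair of items $(u,u')$ with the following constraint. Take $d_0$ copies of each anchor, and replace one $r_a$ and one $r_b$ by $u$ and $u'$. This constraint says that $u$ and $u'$ have the colours $a$ and $b$, in either order.

A *bit* is a member of a flip on $\{0,1\}$, and its partner is its negation. A further flip with $r_0$ or $r_1$ as partner forces a bit to be 1 or 0, respectively.

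We need two gadgets, in each of which the given bits determine the colours of all new items. The first says that exactly one of three bits is 1. The second, a *selector*, produces an item whose colour is the position of the unique 1 among bits $x_0,\dots,x_{k-1}$.

For $k=2$, the first gadget is the constraint $\{x,y,z,r_1\}$, and the selector is $x_1$ itself.

For $k\ge3$, a constraint says that its $k$ items have distinct colours. Let $(u,u')$ be a flip on $\{a,b\}$ and let $c\notin\{a,b\}$. Add a new flip $(v,v')$ on $\{a,c\}$ and new items $z,z'$. Add the constraints $\{u,v',z\}$ and $\{u',v,z'\}$, each completed by the anchors of the $k-3$ other colours. There are exactly two ways to satisfy them:
$$(u,u',v,v',z,z')=(a,b,a,c,b,c)\quad\text{or}\quad(b,a,c,a,c,b).$$
So $v$ is a copy of $u$ with colour $b$ replaced by $c$.

Every pair of colours is reached from $\{0,1\}$ by at most two such replacements. Hence, for any bit $x$ and distinct colours $a,b$, we can build an item $x[a,b]$ that has colour $a$ when $x=0$ and colour $b$ when $x=1$.

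For the selector, add a new item $w$ and, for each $b\in\{0,1\}$, the constraint
$$\{w\}\cup\{x_i[i,b]:i\ne b\}.$$
This constraint holds exactly when $x_i=\mathbf 1[w\text{ has colour }i]$ for all $i\ne b$. The two constraints together say that exactly one $x_i$ is 1 and that $w$ has colour $i$. Forcing $x_3,\dots,x_{k-1}$ to be 0 gives the first gadget.

Finally, represent each input of the circuit by a bit. Negations are already available. For a gate $z=x\wedge y$, add bits $z,z_1,z_2,z_3$ and require exactly one 1 in each of
$$(z,z_1,\bar x),\qquad(z,z_2,\bar y),\qquad(z_1,z_2,z_3).$$
These say that $z+z_1=x$, $z+z_2=y$ and $z_3=1-z_1-z_2$. For each $(x,y)$ they have exactly one solution in bits, and it has $z=x\wedge y$.

Force the acceptance bit to be 1, and attach a selector to each output tuple. Every input, gate and tuple costs $O_k(1)$ constraints. ∎

**Proof of Lemma 4.** Let $\beta\ge1$ be the largest integer with
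$$d':=d_0(1+R+\dots+R^{\beta-1})\le d.$$
By maximality, $d+1\le R^{\beta+1}\le R^{2\beta}$. Hence $(t-1)\beta\ge\frac t4\log_R(d+1)$. Repeat constraints until there are exactly $(t-1)\beta$, and split them into $t-1$ groups of $\beta$.

Replace each group $C_0,\dots,C_{\beta-1}$ by one multiset, consisting of $R^i$ copies of each $C_i$ and $d-d'$ further copies of each anchor. It has $kd$ elements, and no item occurs in it more than $d$ times. Add the first constraint required by Definition 3.

Suppose that the anchors have their prescribed colours and that a colour occurs $\lambda_i$ times in $C_i$. It then occurs $\sum_i\lambda_iR^i+d-d'$ times in the new constraint. Since $0\le\lambda_i\le kd_0<R$, uniqueness of base-$R$ expansions shows that this number is $d$ exactly when every $\lambda_i=d_0$. ∎

**Proof of Lemma 5.** (i) In a face $j\in F$, the points $U_{h,F}$ become the standard basis vectors $\mathbf b_h$, and all other basic points vanish. Each colour receives exactly $d$ of these vectors. The clusters therefore span complementary coordinate subspaces of dimension $d$ in every face, which gives property 3. The equation defining $W_v$ expresses each point of $v$ through the other points of $v$, which gives property 4.

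(ii) Fix a band $F$ and a face $j\in F$. Let $P_c$ be the orthogonal projection onto $\hat{\mathbb S}_c(j)$, so that
$$\sum_h\|P_c\mathbf b_h\|^2=d.$$
If $U_{h,F}$ has label $c$, then $\|P_c\mathbf b_h\|^2\ge1-\eta^2$. Since $(d+1)(1-\eta^2)>d$, each label is given to at most $d$ of the $kd$ basic points of this band, and hence to exactly $d$. It follows that $\|P_c\mathbf b_h\|^2\le d\eta^2$ whenever $U_{h,F}$ does not have label $c$.

Suppose that a copy of $W_v$ has label $c$, while a basic point $U_{h,F}$ of $v$ does not. The vector $\mathbf w=\hat W_v(j)$ has at most $d$ entries equal to 1, including entry $h$, and its other entries are 0. Therefore
$$1=|\langle\mathbf w,\mathbf b_h\rangle|\le\|\mathbf w\|\,\|P_c\mathbf b_h\|+\|(I-P_c)\mathbf w\|\le d\eta+\eta<1,$$
a contradiction.

So all points of an item have the same label, and every label occurs exactly $d$ times in every constraint. After renaming, this is a solution. ∎

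## References

1. S. Aeron and E. Kernfeld. Group-invariant subspace clustering. arXiv:1510.04356, 2015.
2. R. Barbanchon. On unique graph 3-colorability and parsimonious reductions in the plane. *Theoret. Comput. Sci.* 319, 2004.
3. C. Calabro, R. Impagliazzo, V. Kabanets and R. Paturi. The complexity of Unique k-SAT: an isolation lemma for k-CNFs. *J. Comput. System Sci.* 74, 2008.
4. I. Doron-Arad, A. Kulik and P. Manurangsi. Fine grained lower bounds for multidimensional knapsack. arXiv:2407.10146, 2024.
5. E. Eiben, F. V. Fomin, P. A. Golovach, W. Lochet, F. Panolan and K. Simonov. EPTAS for k-means clustering of affine subspaces. *SODA*, 2021.
6. E. Elhamifar and R. Vidal. Sparse subspace clustering: algorithm, theory, and applications. *IEEE Trans. Pattern Anal. Mach. Intell.* 35, 2013.
7. U. Feige, M. Langberg and K. Nissim. On the hardness of approximating NP witnesses. *APPROX*, 2000.
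8. G. H. Hardy and E. M. Wright. *An Introduction to the Theory of Numbers*. Oxford University Press, 6th edition, 2008.
9. R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63, 2001.
10. E. Kernfeld, S. Aeron and M. Kilmer. Clustering multi-way data: a novel algebraic approach. arXiv:1412.7056, 2014.
11. M. E. Kilmer and C. D. Martin. Factorization strategies for third-order tensors. *Linear Algebra Appl.* 435, 2011.
12. R. Kumar and D. Sivakumar. Proofs, codes, and polynomial-time reducibilities. *IEEE Conference on Computational Complexity*, 1999.
13. C. D. Martin, R. Shafer and B. LaRue. An order-p tensor factorization with applications in imaging. *SIAM J. Sci. Comput.* 35, 2013.
14. B. Nasihatkon and R. Hartley. Graph connectivity in sparse subspace clustering. *CVPR*, 2011.
15. S. Perlis and G. L. Walker. Abelian group algebras of finite order. *Trans. Amer. Math. Soc.* 68, 1950.
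16. D. A. Plaisted. New NP-hard and NP-complete polynomial and integer divisibility problems. *Theoret. Comput. Sci.* 31, 1984.
17. Y. Wang, Y.-X. Wang and A. Singh. Graph connectivity in noisy sparse subspace clustering. *AISTATS*, 2016. arXiv:1504.01046.
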